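\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=26mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ri}{\mathrm i}
\newcommand{\re}{\mathrm e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ccont}{C_{\mathrm{cont}}}
\newcommand{\Ccoer}{C_{\mathrm{coer}}}
\newcommand{\mB}{\mathsf B}
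\newcommand{\mD}{\mathsf D}
\newcommand{\mP}{\mathsf P}

\title{How fast and how accurate can a coercive formulation of the Helmholtz impedance problem be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diwan, Moiola and Spence asked whether coercivity can make the numerical solution of the Helmholtz equation both fast and accurate. For the interior impedance problem we give an answer in terms of the \emph{range} $\ell$ of a formulation, the distance over which it couples trial and test functions. For every bounded Lipschitz domain, every smooth nontrapping refractive index, all large wavenumbers $k$, and $Ck^{-1}\log k\le\ell\le1$, we construct a formulation of range $\ell$ on $H^1$ whose continuity and coercivity constants have ratio $O(\ell^{-1})$. Its Galerkin method is quasi-optimal with constant $O(\ell^{-1/2})$ in every subspace. The constant is $O(1)$ in every shape-regular finite-element space with $hk$ sufficiently small, so there is no pollution effect. Richardson iteration and restarted GMRES need $O(\ell^{-1})$ steps per digit when the preconditioner is spectrally equivalent to the $k$-weighted $H^1$ Gram matrix. For constant index we prove that no formulation of range $\ell$ improves on these three powers of $\ell$ (for the iteration count, among preconditioners of range $\ell$), and that on smooth domains pollution is unavoidable if the range is a bounded number of wavelengths. The formulation is defined through local problems, whose cost we do not analyse.
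\end{abstract}

\section{Introduction: the questions answered in this paper}

The usual weak form of the Helmholtz equation $\Delta u+k^2nu=-f$ is sign-indefinite when $k$ is large. Moiola and Spence \cite{MoSp} found that, for the interior impedance problem with $n\equiv1$, testing with a Morawetz multiplier produces a coercive formulation. Diwan, Moiola and Spence \cite{DMS} then asked whether coercivity brings speed and accuracy. Their study leaves this formulation with three limitations.
\begin{enumerate}
\item The domain has to be star-shaped, and conforming elements have to be $C^1$.
\item The continuity and coercivity constants have ratio $O(k)$. The resulting bounds on the quasi-optimality constant and on the number of GMRES iterations are also $O(k)$. A second choice of parameter and norm makes these bounds $O(1)$, but the method then behaves like least squares.
\item The pollution effect remains. For cubic elements, accuracy is proved in \cite{DMS} when $hk^{7/4}$ is small for the first choice, and when $hk^{3/2}$ is small for the second. The best condition observed there is that $hk^{6/5}$ be small.
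\end{enumerate}

Our aim is to find out which limitations are shared by \emph{all} coercive formulations. Some constraint is needed for this to be meaningful: testing with the adjoint solution operator gives a perfect formulation, but assembling it amounts to solving the problem. We constrain the range $\ell$ (Definition \ref{def:range}), which governs the sparsity of the Galerkin matrix, and ask the following.
\begin{enumerate}
\item[Q1.] How small can the ratio of the continuity and coercivity constants be?
\item[Q2.] How accurate can the Galerkin solutions be?
\item[Q3.] How few iterations can suffice to compute them?
\end{enumerate}

Let $\Omega\subset\R^d$, $d\ge2$, be any bounded Lipschitz domain, let $n$ be smooth and nontrapping, let $k$ be large, and let $C_0k^{-1}\log k\le\ell\le1$. We construct a formulation of range $\ell$ that is posed in $H^1(\Omega)$ and does not depend on any mesh. In the $k$-weighted $H^1$ norm $\|\cdot\|$, the ratio in Q1 is $O(\ell^{-1})$ (Theorem \ref{thm:cc}). In every finite-dimensional subspace $V_N$, the Galerkin solution satisfies
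\begin{equation}\label{eq:intro}
\|u-u_N\|\le C\min_{v_N\in V_N}\Big(\|u-v_N\|+\ell^{-1/2}\|\Pi(u-v_N)\|_{L^2}\Big),
\end{equation}
where $\Pi$ takes averages over cubes whose side is a fixed fraction of the wavelength (Theorem \ref{thm:cea}). The quasi-optimality constant is therefore always $O(\ell^{-1/2})$. If $hk$ is small then $v_N$ can match these averages, and the constant is $O(1)$, even for piecewise-linear elements (Theorem \ref{thm:nopoll}). Richardson iteration and restarted GMRES, preconditioned with the Gram matrix of the norm, need $O(\ell^{-1})$ steps per digit (Theorem \ref{thm:iter}).

For $n\equiv1$ we prove lower bounds with the same three powers of $\ell$, valid for every formulation of range $\ell$ (Theorems \ref{thm:lowcc}, \ref{thm:lowqo} and \ref{thm:lowit}; the last concerns preconditioners of range $\ell$). If, in addition, the boundary is smooth, then no formulation with $k\ell$ bounded is free of pollution (Theorem \ref{thm:lowpoll}). A Hermitian part of our construction, with weaker constants, is coercive and free of pollution for any real $n\in L^\infty(\Omega)$, provided that $k\ell$ exceeds a multiple of the logarithm of the stability constant.

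Sections \ref{sec:form}, \ref{sec:acc} and \ref{sec:iter} treat Q1, Q2 and Q3 respectively, and \S\ref{sec:comb} combines the upper bounds. In \S\ref{sec:conc} we compare the results with earlier work and identify the sources of the techniques.

\section{The formulations, and their continuity and coercivity}\label{sec:form}

\subsection{The model problem and the range of a formulation}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$ and outward normal $\nu$, the function $n\in L^\infty(\Omega)$ is real, and $k\ge2$. We give $V:=H^1(\Omega)$ the norm
\[
\|v\|^2:=k^{-2}\|\nabla v\|_{L^2(\Omega)}^2+\|v\|_{L^2(\Omega)}^2,
\]
and write $\|v\|_U$ for the same norm on $\Omega\cap U$. The space $H^s_k(\R^d)$ has norm $\|(1-k^{-2}\Delta)^{s/2}v\|_{L^2}$, and $H^s_k(\Omega)$ has the quotient norm. Supports of elements of $V$ are taken in $\overline\Omega$. Constants, including those implied by $\lesssim$, may depend on $\Omega$ and $n$, but not on $k$, $\ell$ or the discrete space unless we say so.

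\begin{definition}[Interior impedance problem]
Given $f\in L^2(\Omega)$ and $g\in L^2(\Gamma)$, we say that $u\in V$ solves $\Delta u+k^2nu=-f$ in $\Omega$ and $\partial_\nu u-\ri ku=g$ on $\Gamma$ if $a(u,v)=F(v)$ for all $v\in V$, where
\[
a(u,v):=\int_\Omega\big(k^{-2}\nabla u\cdot\nabla\overline v-nu\overline v\big)-\frac{\ri}{k}\int_\Gamma u\overline v,
\qquad
F(v):=k^{-2}\Big(\int_\Omega f\overline v+\int_\Gamma g\overline v\Big).
\]
\end{definition}

We write $\|Av\|_*:=\sup_{\|w\|=1}|a(v,w)|$. The multiplicative trace inequality gives $k^{-1}\|v\|_{L^2(\Gamma)}^2\lesssim\|v\|^2$, and so $\|Av\|_*\lesssim\|v\|$. The imaginary and real parts of $a(v,v)$ give
\begin{equation}\label{eq:energy}
\Im a(v,v)=-k^{-1}\|v\|_{L^2(\Gamma)}^2,\qquad \|v\|^2\lesssim\|v\|_{L^2(\Omega)}^2+\|Av\|_*^2.
\end{equation}
A number $\rho\ge2$ is a \emph{stability constant} if $\|v\|\le\rho\|Av\|_*$ for all $v\in V$. Since $a(u,v)=a(\overline v,\overline u)$, the same bound then holds for the adjoint problem, and both problems are well posed.

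\begin{definition}[Formulation of range $\ell$]\label{def:range}
A bounded linear operator $T:V\to V$ has \emph{range} $\ell$ if $\supp Tv\subset\{x:\dist(x,\supp v)\le\ell\}$ for all $v$. A \emph{formulation of range $\ell$} is a sesquilinear form $b(u,v)=a(u,Tv)$ with such a $T$. Its Galerkin solution in a finite-dimensional space $V_N\subset V$ is defined by
\[
u_N\in V_N,\qquad b(u_N,v_N)=F(Tv_N)\quad\text{for all }v_N\in V_N.
\]
We denote by $\Ccont$ and $\Ccoer$ the best constants in $|b(u,v)|\le\Ccont\|u\|\|v\|$ and $|b(v,v)|\ge\Ccoer\|v\|^2$. The formulation is \emph{coercive} if $\Ccoer>0$.
\end{definition}

The exact solution satisfies $b(u,v)=F(Tv)$, so every formulation is consistent. The standard formulation has $T=I$.

\begin{definition}[Smooth nontrapping index]
Let $n$ be independent of $k$, smooth and positive on $\R^d$, and equal to $1$ outside a compact set. Put $q(x,\xi):=|\xi|^2-n(x)$ and $\cH:=2\xi\cdot\nabla_x+\nabla n\cdot\nabla_\xi$. We call $n$ \emph{smooth and nontrapping} if $|x(t)|\to\infty$ as $t\to\infty$ along every integral curve of $\cH$ in $\{q=0\}$.
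\end{definition}

This is a condition on $n$ alone, and it holds for $n\equiv1$.

\subsection{A Morawetz multiplier for Lipschitz domains}

Star-shapedness is used in \cite{MoSp} to give a sign to the boundary terms produced by $x\cdot\nabla v$. We replace this derivative by convolutions of the zero extension of $v$, with kernels that at boundary points see only the exterior of $\Omega$. There are then no boundary terms. The key point is that the symbol of such a one-sided convolution can still be almost real at all propagating frequencies.

\begin{lemma}[One-sided kernels with almost real symbols]\label{lem:kernel}
Let $\cC$ be the closed convex cone generated by a basis $e_1,\dots,e_d$ of $\R^d$. Let $P$ be a real polynomial on $\R^d$, and let $r,\theta>0$. There is a family $(\gamma_k)_{k\ge2}$, bounded in the Schwartz space $\mathcal S(\R^d)$, such that
\begin{enumerate}
\item[(i)] $\gamma_k(\xi)=\int\re^{\ri t\cdot\xi}\kappa_k(t)\,dt$ with $\supp\kappa_k\subset\cC\cap\{|t|\le16\log k\}$;
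\item[(ii)] $\gamma_k\to\gamma_\infty$ in $\mathcal S(\R^d)$ as $k\to\infty$, where $\|\gamma_\infty-P\|_{C^1(B_r)}\le\theta$;
\item[(iii)] $\Im\gamma_k$ and each of its derivatives are $O(k^{-1})$ on the ball $B_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Im\tau\ge0$, take $\arg(2-\tau)\in[-\pi,0]$ and set
\[
\varphi(\tau):=\exp\big(-(2-\tau)^{1/4}-(2-\tau)^{-1/4}\big),\qquad\varphi(2):=0.
\]
We have $\Re(2-\tau)^{\pm1/4}\ge2^{-1/2}|2-\tau|^{\pm1/4}$. Hence $\varphi$ is holomorphic and rapidly decreasing in the upper half-plane, and is a Schwartz function on $\R$. By Cauchy's theorem, $\varphi(\tau)=\int\re^{\ri t\tau}\kappa(t)\,dt$ with a Schwartz kernel $\kappa$ supported in $[0,\infty)$. This property is preserved by sums, products and positive dilations. Moreover, $\varphi$ is real for $\tau<2$, and $\varphi(0)$ and $\varphi'(0)$ are nonzero. The functions
\[
\frac{\varphi(s\tau)}{\varphi(0)}\qquad\text{and}\qquad\frac{\varphi(2s\tau)-\varphi(s\tau)}{s\varphi'(0)}
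\]
are real for $\tau<1/s$, and converge locally in $C^1$ to $1$ and $\tau$ as $s\downarrow0$.

Expand $P$ in monomials in the variables $\tau_j=e_j\cdot\xi$. In each monomial, replace every factor $\tau_j$ by the second function above, and insert the first function for each variable that is absent. For small $s$ this gives $\gamma_\infty\in\mathcal S(\R^d)$ that is real on $B_{r+1}$, satisfies the bound in (ii), and has a kernel $\kappa_\infty$ supported in $\cC$.

Let $\Lambda:=8\log k$, fix $\vartheta\in C_c^\infty(B_2)$ with $\vartheta=1$ on $B_1$, and put
\[
\kappa_k(t):=\kappa_\infty(t)\,\re^{-|t|^2/\Lambda}\,\vartheta(t/\Lambda).
\]
This family is bounded in $\mathcal S$ and converges to $\kappa_\infty$, which gives (i) and (ii). Omitting $\vartheta$ changes $\kappa_k$ by $O(\re^{-\Lambda})$ in $\mathcal S$. Up to this error, $\gamma_k$ is the convolution of $\gamma_\infty$ with $(\Lambda/4\pi)^{d/2}\re^{-\Lambda|\xi|^2/4}$. This Gaussian is real, and its mass outside $B_1$ is $O(\re^{-\Lambda/8})=O(k^{-1})$. Since $\Im\gamma_\infty=0$ on $B_{r+1}$, (iii) follows.
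\end{proof}

\begin{proposition}[Multiplier inequality]\label{prop:mult}
Let $n$ be smooth and nontrapping. There is $k_0$ such that, for $k\ge k_0$, there is an operator $\cM:V\to V$ of range $16k^{-1}\log k$ with $\|\cM v\|\lesssim\|v\|$ and
\begin{equation}\label{eq:mult}
\Re a(v,\cM v)\ge k^{-1}\|v\|^2-C\|Av\|_*^2\qquad\text{for all }v\in V.
\end{equation}
In particular, there is a stability constant $\rho\lesssim k$.
\end{proposition}

\begin{proof}
\emph{Step 1: the symbol.} Let $\Sigma:=\{(x,\xi):x\in\overline\Omega,\ q(x,\xi)=0\}$. Take an open ball $B$ containing $\overline\Omega\cup\supp(n-1)$, and a real $\chi\in C_c^\infty(B)$ equal to $1$ on $\overline\Omega$. A ray that leaves $\overline B$ does not return. By compactness, all rays starting in $\Sigma$ are outside $B$ at some common time $t_0$. The function $-\int_0^{t_0}\chi(x(t))\,dt$ of the initial point is smooth, and its derivative along $\cH$ is $1$ on $\Sigma$. Approximating it in $C^1$, we obtain a real polynomial $\sum_\alpha c_\alpha(x)\xi^\alpha$ whose derivative along $\cH$ is at least $3/4$ on $\Sigma$. For $n\equiv1$ one can take $x\cdot\xi$.

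Since $\Omega$ is Lipschitz, there are finitely many real $\psi_i\in C_c^\infty(\R^d)$ with sum $1$ near $\overline\Omega$, cones $\cC_i$ as in Lemma \ref{lem:kernel}, and $r_0>0$, such that
\begin{equation}\label{eq:cone}
x\in\supp\psi_i\setminus\Omega,\quad t\in\cC_i,\quad|t|\le r_0\qquad\Longrightarrow\qquad x+t\notin\Omega.
\end{equation}
Fix $r$ with $r^2>\max n$. Let $\gamma^{i,\alpha}_k$ be given by Lemma \ref{lem:kernel} for the cone $\cC_i$ and the polynomial $\xi^\alpha$, and put
\[
z_k(x,\xi):=\sum_{i,\alpha}\psi_i(x)c_\alpha(x)\gamma_k^{i,\alpha}(\xi),\qquad 2\le k\le\infty.
\]
We fix $\theta$ so small that $\cH\Re z_\infty\ge1/2$ on $\Sigma$. The standard semiclassical quantisation $Z:=\Op(z_k)=z_k(x,-\ri k^{-1}\nabla)$ is
\[
Zw(x)=\sum_{i,\alpha}\psi_i(x)c_\alpha(x)\int\kappa_k^{i,\alpha}(t)\,w(x+t/k)\,dt.
\]
It enlarges supports by at most $16k^{-1}\log k$. Suppose that this is at most $r_0$ and that $w\in L^2(\R^d)$ vanishes outside $\Omega$. Then $Zw$ is smooth and, by \eqref{eq:cone}, also vanishes outside $\Omega$. Hence $Zw$ and $\nabla Zw$ vanish on $\Gamma$.

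\emph{Step 2: a positive commutator on $\R^d$.} Let $\cL:=-k^{-2}\Delta-n=\Op(q)$, and let $(\cdot,\cdot)$ be the $L^2(\R^d)$ inner product. We claim that, for large $k$ and all $w\in L^2(\R^d)$ vanishing outside $\Omega$,
\begin{equation}\label{eq:comm}
\Im(w,\cL Zw)\ge\frac1{20k}\|w\|_{L^2}^2-C\|\cL w\|_{H_k^{-2}}^2.
\end{equation}
We use the following facts from \cite[Chapter 4]{Zw}. If $z$ ranges over a bounded subset of $\mathcal S(\R^{2d})$, then $\Op(z)$ is uniformly bounded between any two of the spaces $H_k^s$. The symbols of $\Op(z)^*$, $\Op(z)\cL$ and $\ri k[\cL,\Op(z)]$ are $\overline z$, $zq$ and $\cH z$, up to errors that are $O(k^{-1})$ in $\mathcal S$. Finally, if a fixed real symbol is bounded with all its derivatives and is at least $c$, then the real part of its quantisation is at least $c-o(1)$ on $L^2$ (G\aa rding's inequality).

Write $Z=Z_1+\ri Z_2$ with $Z_1,Z_2$ self-adjoint. Their symbols are $\Re z_k$ and $\Im z_k$ up to $O(k^{-1})$ in $\mathcal S$. Since $z_k\to z_\infty$ in $\mathcal S$,
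\[
\Im(w,\cL Z_1w)=\tfrac12\big(\ri[\cL,Z_1]w,w\big)=\frac1{2k}\Big(\Re\big(\Op(\cH\Re z_\infty)w,w\big)+o(1)\|w\|_{L^2}^2\Big).
\]
Choose a smooth $\zeta_0(x)\ge0$ that vanishes exactly on $\overline\Omega$ and equals $1$ for large $|x|$. For a large constant $C_1$,
\[
\cH\Re z_\infty+C_1q^2(1+|\xi|^2)^{-2}+C_1\zeta_0\ge\tfrac14\qquad\text{on }\R^{2d}.
\]
Now $\zeta_0w=0$, and the quantisation of $q^2(1+|\xi|^2)^{-2}$ is $\cL(1-k^{-2}\Delta)^{-2}\cL+O(k^{-1})$ on $L^2$. G\aa rding's inequality therefore gives, for large $k$,
\begin{equation}\label{eq:Z1}
\Im(w,\cL Z_1w)\ge\frac1{16k}\|w\|_{L^2}^2-C\|\cL w\|_{H_k^{-2}}^2.
\end{equation}

Next take $\zeta\in C_c^\infty(B_r)$ equal to $1$ near $\{|\xi|^2\le\max n\}$, and write
\[
\Im z_k=\zeta(\xi)\Im z_k+\frac{(1-\zeta(\xi))\Im z_k}{q}\,q.
\]
The first term is $O(k^{-1})$ in $\mathcal S$ by Lemma \ref{lem:kernel}(iii), and the fraction is bounded in $\mathcal S$. Thus $\|Z_2w\|_{H_k^2}\lesssim\|\cL w\|_{H_k^{-2}}+k^{-1}\|w\|_{L^2}$, and
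\[
|(w,\cL Z_2w)|\le\|\cL w\|_{H_k^{-2}}\|Z_2w\|_{H_k^2}\lesssim\|\cL w\|_{H_k^{-2}}^2+k^{-2}\|w\|_{L^2}^2.
\]
Together with \eqref{eq:Z1}, this proves \eqref{eq:comm}.

\emph{Step 3: the boundary condition.} Let $\widetilde v$ be the zero extension of $v\in V$. For $\phi\in H^2(\R^d)$, Green's identity gives
\[
(\widetilde v,\cL\phi)=a(v,\phi)+\frac{\ri}{k}\int_\Gamma v\overline\phi-\frac1{k^2}\int_\Gamma v\,\partial_\nu\overline\phi.
\]
The trace inequality, applied to $\phi$ and to $k^{-1}\nabla\phi$, shows that
\[
\|\cL\widetilde v\|_{H_k^{-2}}^2\lesssim\|Av\|_*^2+k^{-1}\|v\|_{L^2(\Gamma)}^2.
\]
With $\phi=Z\widetilde v$ the boundary integrals vanish, so $(\widetilde v,\cL Z\widetilde v)=a(v,Z\widetilde v)$. By \eqref{eq:energy} and \eqref{eq:comm}, for a sufficiently large constant $\beta$,
\[
\Re a\big(v,\ri(Z\widetilde v-\beta v)\big)=\Im a(v,Z\widetilde v)+\frac\beta k\|v\|_{L^2(\Gamma)}^2\ge\frac1{20k}\|v\|_{L^2(\Omega)}^2-C\|Av\|_*^2.
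\]
The inequality in \eqref{eq:energy} now gives \eqref{eq:mult}, with $\cM v$ a constant multiple of $\ri(Z\widetilde v-\beta v)$. Finally, \eqref{eq:mult} and $\|Av\|_*\lesssim\|v\|$ imply that $k^{-1}\|v\|^2\lesssim\|Av\|_*\|v\|$.
\end{proof}

\subsection{Projection onto local solutions}

In this subsection $n$ need only be real and bounded, and the constants depend only on $\Omega$ and $\|n\|_{L^\infty}$.

Consider the open cubes $Q$ of a uniform grid of side $\sigma/k$ that are contained in $\Omega$. Let $\Pi v$ equal the average $v_Q$ on each such cube, and zero elsewhere. There is $C_P$, depending only on $\Omega$, such that for all sufficiently small $\sigma$
\begin{equation}\label{eq:poinc}
\|v\|_{L^2(\Omega)}\le C_P\big(\|\Pi v\|_{L^2}+\sigma k^{-1}\|\nabla v\|_{L^2(\Omega)}\big).
\end{equation}
On the union of the cubes this is Poincar\'e's inequality. Up to a null set, the rest of $\Omega$ lies within $\sqrt d\,\sigma/k$ of $\Gamma$. In each Lipschitz chart, an inward translation of length $C\sigma/k$ moves this strip into the union of the cubes, and integrating $\nabla v$ along the translation gives \eqref{eq:poinc}. We now fix such a $\sigma\le1$ with $C_P\sigma\|n\|_{L^\infty}^{1/2}\le1/2$.

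For an open cube $U$ and a parameter $0<\varepsilon\le1$, define on $H^1(\Omega\cap U)$
\[
|v|_U^2:=\sum_{Q\subset\Omega\cap U}|Q|\,|v_Q|^2,\qquad\|v\|_{X(U)}^2:=|v|_U^2+\varepsilon^2\|v\|_U^2.
\]
The corresponding global norm is given by $\|v\|_X^2:=\|\Pi v\|_{L^2}^2+\varepsilon^2\|v\|^2$.

Let $V_c(U)$ consist of the $v\in V$ whose support is a compact subset of $U$. For such $v$ and for $z\in H^1(\Omega\cap U)$, put $a(z,v):=a(\eta z,v)$, where $\eta\in C_c^\infty(U)$ equals $1$ near $\supp v$. The \emph{local solutions} form the closed subspace
\[
\Sol(U):=\{z\in H^1(\Omega\cap U):a(z,v)=0\text{ for all }v\in V_c(U)\}.
\]

\begin{lemma}[Averages control local solutions]\label{lem:cacc}
There is $c_0>0$ such that, if $K\subset K^+$ are concentric open cubes of sides $\lambda$ and $3\lambda$, parallel to the grid, then
\[
\|z\|_K\lesssim|z|_{K^+}+\re^{-c_0k\lambda}\|z\|_{K^+}\qquad\text{for all }z\in\Sol(K^+).
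\]
\end{lemma}

\begin{proof}
Let $K_t$ be obtained by moving the faces of $K$ outwards by $t\ge0$. Let $w\ge1$, and suppose that $t':=t+2w/k\le\lambda$. Take a Lipschitz function $0\le\eta\le1$ that equals $1$ on $K_t$, vanishes outside $K_{t+w/k}$, and has $|\nabla\eta|\le k/w$. The identity $\Re a(z,\eta^2z)=0$ reads
\[
k^{-2}\|\nabla(\eta z)\|_{L^2}^2=\int_\Omega\big(n\eta^2+k^{-2}|\nabla\eta|^2\big)|z|^2.
\]
Combining it with \eqref{eq:poinc} and the choice of $\sigma$, we get
\[
\|\eta z\|\lesssim\|\Pi(\eta z)\|_{L^2}+w^{-1}\|z\|_{K_{t'}}.
\]
Every grid cube that meets $\supp\eta$ lies in $K_{t'}$, and $\eta$ oscillates by at most $\sqrt d/w$ on it. Hence $\|\Pi(\eta z)\|_{L^2}\le|z|_{K^+}+\sqrt d\,w^{-1}\|z\|_{K_{t'}}$. The constants so far are independent of $w$, so we can fix $w$ such that
\[
\|z\|_{K_t}\le C|z|_{K^+}+\tfrac12\|z\|_{K_{t+2w/k}}.
\]
The result follows by iterating this inequality $\lfloor k\lambda/(2w)\rfloor$ times.
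\end{proof}

Given $\ell$, put $\lambda:=\ell/(7\sqrt d)$. Let $\chi_j$ be the multilinear hat functions of the grid with vertices $x_j\in\lambda\mathbb Z^d$, and let $U_j:=x_j+(-2\lambda,2\lambda)^d$. Only the finitely many $U_j$ that meet $\Omega$ are used. For $v\in V$, let $P_jv$ be the $X(U_j)$-orthogonal projection of $v|_{\Omega\cap U_j}$ onto $\Sol(U_j)$. Define
\[
r_jv:=v|_{\Omega\cap U_j}-P_jv,\qquad Wv:=\sum_j\chi_jP_jv,\qquad R(v)^2:=\sum_j\|r_jv\|_{X(U_j)}^2.
\]

\begin{lemma}[Properties of $W$]\label{lem:W}
If $k\lambda\ge1$ and $\re^{-c_0k\lambda}\le\varepsilon\le1$, then for all $v\in V$
\[
R(v)+\|Wv\|\lesssim\|v\|_X,\qquad\varepsilon\|v-Wv\|\lesssim R(v),\qquad k\lambda\|AWv\|_*\lesssim R(v).
\]
\end{lemma}

\begin{proof}
The $U_j$ have bounded overlap, and $k^{-1}|\nabla\chi_j|\lesssim(k\lambda)^{-1}\le1$. Orthogonality gives $R(v)\lesssim\|v\|_X$, and the identity $v-Wv=\sum_j\chi_jr_jv$ gives the second estimate.

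If $K$ is a cell of the grid $\lambda\mathbb Z^d$ and $x_j$ is one of its vertices, then $K^+\subset U_j$. By Lemma \ref{lem:cacc},
\[
\|P_jv\|_K\lesssim\|P_jv\|_{X(U_j)}\le\|v\|_{X(U_j)}.
\]
Summing the squares over the cells gives $\|Wv\|\lesssim\|v\|_X$.

For $\phi\in V$ we have $a(P_jv,\chi_j\phi)=0$, and therefore
\[
a(Wv,\phi)=k^{-2}\sum_j\int_\Omega\nabla\chi_j\cdot\big(P_jv\,\nabla\overline\phi-\overline\phi\,\nabla P_jv\big).
\]
On each cell $K$, choose one vertex $x_i$. Since $\sum_j\nabla\chi_j=0$, we may replace $P_jv$ on $K$ by $P_jv-P_iv=r_iv-r_jv$. This difference belongs to $\Sol(K^+)$, so Lemma \ref{lem:cacc} gives
\[
\|P_jv-P_iv\|_K\lesssim\|r_iv\|_{X(U_i)}+\|r_jv\|_{X(U_j)}.
\]
By the Cauchy--Schwarz inequality, $|a(Wv,\phi)|\lesssim(k\lambda)^{-1}R(v)\|\phi\|$.
\end{proof}

\subsection{Definition, continuity and coercivity of the new formulations}

\begin{definition}[The two formulations]\label{def:new}
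Let
\[
b_H(u,v):=\sum_j(r_ju,r_jv)_{X(U_j)},\qquad b_M(u,v):=b_H(u,v)+k\lambda\,a(Wu,\cM Wv).
\]
We use them in the following two settings, where $C_0$ is a sufficiently large constant.
\begin{enumerate}
\item[(M)] $n$ is smooth and nontrapping, $k\ge k_0$, and $C_0k^{-1}\log k\le\ell\le1$. We take $\varepsilon:=\ell^{1/2}$ and $b:=b_M$.
\item[(H)] $n\in L^\infty(\Omega)$ is real, the problem has a stability constant $\rho$, and $\ell\ge C_0k^{-1}\log\rho$. We take $\varepsilon:=\min\{1,k\ell/\rho\}$ and $b:=b_H$.
\end{enumerate}
In setting (H), all constants depend on $n$ only through $\|n\|_{L^\infty}$.
\end{definition}

\begin{theorem}[Continuity and coercivity]\label{thm:cc}
In both settings, $b$ is a formulation of range $\ell$, and for all $u,v\in V$
\begin{equation}\label{eq:cc}
\Re b(v,v)\gtrsim\varepsilon^2\|v\|^2+R(v)^2,\qquad|b(u,v)|\lesssim R(u)\|v\|_X.
\end{equation}
In particular $\Ccont/\Ccoer\lesssim\varepsilon^{-2}$, and in setting (M) this bound is $\ell^{-1}$.
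\end{theorem}

\begin{proof}
We have $\varepsilon\ge k^{-1/2}$ in (M) and $\varepsilon\ge\rho^{-1}$ in (H), so Lemma \ref{lem:W} applies if $C_0$ is large. It gives $|b_H(u,v)|\le R(u)R(v)\lesssim R(u)\|v\|_X$. In setting (H), $b_H(v,v)=R(v)^2$ and
\[
\|v\|\le\rho\|AWv\|_*+\|v-Wv\|\lesssim\varepsilon^{-1}R(v),
\]
which proves \eqref{eq:cc}.

In setting (M), the additional term is bounded by $Ck\lambda\|AWu\|_*\|Wv\|\lesssim R(u)\|v\|_X$. Applying \eqref{eq:mult} to $Wv$, we find
\[
\Re b_M(v,v)\ge R(v)^2+\lambda\|Wv\|^2-Ck\lambda\|AWv\|_*^2\ge\lambda\|Wv\|^2+\Big(1-\frac{C'}{k\lambda}\Big)R(v)^2.
\]
The last bracket is at least $1/2$ if $C_0$ is large. Since $\ell\|v\|^2\lesssim\lambda\|Wv\|^2+R(v)^2$ by Lemma \ref{lem:W}, \eqref{eq:cc} follows. The bound on the ratio follows in both settings from $R(v)\lesssim\|v\|_X\lesssim\|v\|$.

It remains to check the range. The adjoint problem is well posed, so $b(u,v)=a(u,Tv)$ defines a bounded operator $T$. In setting (M), the identity $Wu=u-\sum_j\chi_jr_ju$ gives
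\[
b(u,v)=a(u,k\lambda\cM Wv)+\sum_j\Phi_j(u),\qquad\Phi_j(u):=(r_ju,r_jv)_{X(U_j)}-k\lambda\,a(\chi_jr_ju,\cM Wv).
\]
In setting (H), omit the terms containing $\cM$. The formula for $\Phi_j$ defines a bounded functional on $H^1(\Omega\cap U_j)$ that vanishes on $\Sol(U_j)$. It is therefore a norm limit of functionals $a(\cdot,t)$ with $t\in V_c(U_j)$. By the adjoint stability bound, these $t$ converge in $V$. Thus $\Phi_j(u)=a(u,t_j)$ for all $u\in V$, with $\supp t_j\subset\overline{U_j}$, and
\[
Tv=k\lambda\cM Wv+\sum_jt_j.
\]
Here $t_j=0$ unless $U_j$ meets $\supp v$ or $\supp\chi_j$ meets $\supp\cM Wv$. The operator $W$ has range $3\sqrt d\,\lambda$, and $\cM$ has range $\lambda$ if $C_0$ is large. So $T$ has range $(6\sqrt d+1)\lambda\le\ell$.
\end{proof}

\begin{theorem}[Lower bound on the ratio]\label{thm:lowcc}
Let $n\equiv1$. There is $\ell_1>0$ such that, for $k^{-1}\le\ell\le\ell_1$, every coercive formulation of range $\ell$ has $\Ccont/\Ccoer\gtrsim\ell^{-1}$. If the formulation is Hermitian, then $\Ccont/\Ccoer\gtrsim\ell^{-2}$.
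\end{theorem}

\begin{proof}
We may assume that $B_{3r}\subset\Omega$ and $\ell\le r/20$. Let $m:=\lfloor r/(20\ell)\rfloor$ and $s_i:=r+20\ell i$ for $1\le i\le m$. All cut-offs in this proof are smooth, take values in $[0,1]$, and have gradients $O(\ell^{-1})=O(k)$. Let $z_i:=\zeta_i\re^{\ri kx_1}$, where $\zeta_i=1$ for $|x|\le s_i$ and $\zeta_i=0$ for $|x|\ge s_i+\ell$. Write $d_i(x):=\big||x|-s_i\big|$. Let $\psi_i$ equal $1$ for $d_i\le3\ell$ and $0$ for $d_i\ge4\ell$, and let $\psi_i'$ equal $1$ for $d_i\le6\ell$ and $0$ for $d_i\ge7\ell$.

The function $(\Delta+k^2)z_i$ is supported in $\{d_i\le\ell\}$. Since $T$ has range $\ell$,
\[
b(z_i,v)=b(z_i,\psi_iv)=b(\psi_i'z_i,\psi_iv)\qquad\text{for all }v\in V.
\]
Hence $|b(z_i,z_j)|\lesssim\ell\,\Ccont$, and $b(z_i,z_j)=0$ if $j<i$. The first claim follows because $\|z_1\|\gtrsim1$. If $b$ is Hermitian, then $b(z_i,z_j)=0$ for all $i\ne j$. The mean $z:=m^{-1}\sum_iz_i$ then satisfies $\|z\|\gtrsim1$ and $|b(z,z)|\lesssim m^{-1}\ell\,\Ccont\lesssim\ell^2\Ccont$.
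\end{proof}

For $k\ge k_0$ and $\ell\ge Ck^{-1}\log k$, the first bound is attained by $b_M$. The second is attained by $b_H$, since we may take $\rho=Ck$ by Proposition \ref{prop:mult}.

\section{Accuracy of the Galerkin method}\label{sec:acc}

By a \emph{finite-element space} we mean the restrictions to $\Omega$ of the continuous piecewise polynomials of fixed degree $p\ge1$ on a shape-regular simplicial mesh covering $\Omega$. We use the nodal basis, and $h$ is the largest element diameter. In statements about these spaces, constants may depend on $p$ and on the shape regularity.

\subsection{Error bounds for the new formulations}

\begin{theorem}[Quasi-optimality in every subspace]\label{thm:cea}
In settings (M) and (H), the Galerkin solution exists and is unique in every finite-dimensional $V_N\subset V$, and
\begin{equation}\label{eq:cea}
\|u-u_N\|\lesssim\min_{v_N\in V_N}\Big(\|u-v_N\|+\varepsilon^{-1}\|\Pi(u-v_N)\|_{L^2}\Big).
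\end{equation}
In setting (M) this is \eqref{eq:intro}, and it implies $\|u-u_N\|\lesssim\ell^{-1/2}\min_{v_N}\|u-v_N\|$.
\end{theorem}

\begin{proof}
Existence and uniqueness follow from coercivity. Let $e:=u-u_N$ and $w:=u-v_N$. By Galerkin orthogonality and \eqref{eq:cc},
\[
\varepsilon^2\|e\|^2+R(e)^2\lesssim\Re b(e,e)=\Re b(e,w)\lesssim R(e)\|w\|_X.
\]
Thus $R(e)\lesssim\|w\|_X$, and then $\varepsilon\|e\|\lesssim\|w\|_X$.
\end{proof}

\begin{theorem}[Absence of pollution]\label{thm:nopoll}
In settings (M) and (H), there is $\delta_0>0$, independent of $k$ and $\ell$, with the following property. If
\begin{equation}\label{eq:resolve}
\min_{v_N\in V_N}\|\phi-v_N\|\le\delta_0\|\phi\|_{H_k^2(\R^d)}\qquad\text{for all }\phi\in C_c^\infty(\Omega),
\end{equation}
then, for all data $f$ and $g$,
\[
\|u-u_N\|\lesssim\min_{v_N\in V_N}\|u-v_N\|.
\]
Condition \eqref{eq:resolve} holds for every finite-element space with $hk$ sufficiently small.
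\end{theorem}

\begin{proof}
For each averaging cube $Q$, let $\beta_Q\in C_c^\infty(Q)$ have average $1$ and be a scaled copy of one fixed function. For $y\in\Pi V$, put $Ey:=\sum_Qy_Q\beta_Q$. Then $\Pi Ey=y$ and $\|Ey\|_{H_k^2}\le C_E\|y\|_{L^2}$, where $C_E$ depends only on $\sigma$ and $d$.

Let $\delta_0:=1/(2C_E)$, and let $I_N$ be the orthogonal projection of $V$ onto $V_N$. By \eqref{eq:resolve}, $\|\Pi I_NEy-y\|_{L^2}\le\frac12\|y\|_{L^2}$. Hence $\Pi I_NE$ is invertible on $\Pi V$, and its inverse has norm at most $2$. The function
\[
v_N:=I_Nu+I_NE(\Pi I_NE)^{-1}\Pi(u-I_Nu)
\]
satisfies $\Pi(u-v_N)=0$ and $\|u-v_N\|\le(1+2C_E)\|u-I_Nu\|$. Inserting it in \eqref{eq:cea} proves the bound. For a finite-element space with $hk\le1$, quasi-interpolation bounds the left-hand side of \eqref{eq:resolve} by $Chk\|\phi\|_{H_k^2}$.
\end{proof}

Neither theorem uses any regularity of $u$, or of adjoint solutions, beyond $H^1$.

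\subsection{Lower bounds for all formulations}

In the next two theorems the discrete space is chosen before the formulation. They therefore also cover mesh-dependent choices of $T$.

\begin{theorem}[The factor $\ell^{-1/2}$ is necessary]\label{thm:lowqo}
Let $n\equiv1$ and $p\ge1$. There is $\ell_1>0$ such that, for $k^{-1}\le\ell\le\ell_1$, there is a finite-element space $V_N$ of degree $p$, with shape regularity depending only on $d$, for which the following holds. For every formulation of range $\ell$ with invertible Galerkin matrix, there is a solution $u\ne0$ with $f=0$ such that
\[
\|u-u_N\|\gtrsim\|u\|\qquad\text{and}\qquad\min_{v_N\in V_N}\|u-v_N\|\lesssim\ell^{1/2}\|u\|.
\]
\end{theorem}

\begin{proof}
We show that a thin shell of coarse elements cannot transmit all waves. Fix axis-parallel open cubes $K$ and $K'$ with $\overline K\subset\Omega$ and $\overline\Omega\subset K'$. Let $H:=C_1\ell$, where $C_1\ge1$ is chosen below; $\ell_1$ is taken small afterwards. Put $S_t:=\{x:\dist(x,\partial K)\le tH\}$. We use a mesh of $K'$ in which
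\begin{itemize}
\item all elements have diameter at most $H$;
\item the elements meeting $S_4$ have diameter at least $cH$;
\item the elements not contained in $S_{C_2}$ have diameter at most $\ell^{1/2}/k$.
\end{itemize}
Here $c$ and $C_2$ depend only on $d$. Such a mesh is obtained from a uniform one by conforming bisection, which preserves shape regularity and spreads only a distance $O(H)$ from the marked elements \cite{Stv}. The shell $S_4$ contains at most $CH^{1-d}\le C(k/C_1)^{d-1}$ nodes, with $C$ independent of $C_1$.

Suppose that $f=0$ and that $u_N$ vanishes at all nodes in $S_4$. We claim that $u_N=0$ in $K$. Write $u_N=u^{\rm in}+u^{\rm out}$ according to whether the nodes are inside or outside $K$. Matrix entries vanish for nodes more than $3H$ apart. If a basis function $\phi_i$ has its node in $K$, then $b(u^{\rm out},\phi_i)=0$. Also $F(T\phi_i)=0$, because $T\phi_i$ vanishes near $\Gamma$. Hence $b(u^{\rm in},\phi_i)=0$. For the other basis functions, $b(u^{\rm in},\phi_i)=0$ by separation of the nodes. Invertibility now gives $u^{\rm in}=0$, which proves the claim.

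Let $\Xi$ be a maximal $s$-separated subset of
\[
\{\xi\in\R^d:|\xi|=k,\ \xi_j\ge k/(2\sqrt d)\text{ for all }j\},
\]
and consider $u=\sum_{\xi\in\Xi}y_\xi\re^{\ri\xi\cdot x}$ with $\sum|y_\xi|^2=1$. For a fixed nonzero $\psi\in C_c^\infty(K;[0,1])$, the entries of the Gram matrix $\big(\int\psi\,\re^{\ri(\xi-\xi')\cdot x}dx\big)$ decay rapidly in $|\xi-\xi'|$. We fix $s$ so large that the off-diagonal row sums are at most half the diagonal. Then $\|u\|_{L^2(K)}\gtrsim1$.

The projections of $\Xi$ onto the coordinate hyperplanes are also uniformly separated. The same decay of Gram entries therefore shows that $u$, $k^{-1}\nabla u$ and $k^{-2}\nabla^2u$ have $L^2$ norm $O(1)$ on every section $K'\cap\{x_j=t\}$. Their $L^2$ norms are thus $O(1)$ on $K'$ and $O(H^{1/2})$ on $S_{C_2+1}$. Cl\'ement's quasi-interpolant is locally stable in $L^2$ and in the $H^1$ seminorm. Using this stability on the elements in $S_{C_2}$ and the usual error bound on the others, we get
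\[
\min_{v_N\in V_N}\|u-v_N\|\lesssim H^{1/2}+\ell^{1/2}.
\]

Finally, $\#\Xi\gtrsim k^{d-1}$, with a constant independent of $C_1$. Fix $C_1$ so that $\#\Xi$ exceeds the number of nodes in $S_4$. Since $u_N$ depends linearly on $(y_\xi)$, some unit vector $(y_\xi)$ makes $u_N$ vanish at all these nodes. Then $\|u-u_N\|\ge\|u\|_{L^2(K)}\gtrsim1$, while $1\lesssim\|u\|\lesssim1$.
\end{proof}

\begin{remark}[Hermitian formulations miss the square root]\label{rem:herm}
Let $b$ be Hermitian and coercive, under the assumptions of Theorem \ref{thm:lowcc}. By that theorem and density, there is a two-dimensional space of functions smooth on $\overline\Omega$ on which, after scaling, $b$ has eigenvalues $1$ and $t^2$ with $t\gtrsim\ell^{-1}$. Let $e_1,e_2$ be corresponding orthonormal eigenvectors. For $u=e_2$ and $V_N=\operatorname{span}\{te_1+e_2\}$ we find $u_N=(te_1+e_2)/2$. The error is at least $t/2$, while the best-approximation error is at most $1$. So the worst quasi-optimality constant over all subspaces is $\gtrsim\ell^{-1}$.
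\end{remark}

\begin{theorem}[Pollution when the range is boundedly many wavelengths]\label{thm:lowpoll}
Let $n\equiv1$ and let $\Gamma$ be smooth. Fix $L,\delta>0$, and consider finite-element spaces on a quasi-uniform family of meshes with $hk=\delta$. For all sufficiently large $k$ and every formulation of range $L/k$, there is a solution $u\ne0$ with $g=0$ such that
\[
\|u\|_{H_k^2(\Omega)}\le C\|u\|\qquad\text{and}\qquad F(Tv_N)=0\quad\text{for all }v_N\in V_N,
\]
where $C$ depends only on $\Omega$. Thus the relative best-approximation error is $O(\delta)$, whereas the Galerkin solution, if it is unique, is zero.
\end{theorem}

\begin{proof}
Assume that $0\in\Omega$. There is $D$, independent of $k$, such that $\supp T\phi_i$ meets $B_{1/k}$ for at most $D$ basis functions $\phi_i$. Let $0\ne\psi\in C_c^\infty(B_1)$ be radial and nonnegative, so that $\widehat\psi>0$ on the unit sphere. Put $Y:=\operatorname{span}\{\partial_1^j\psi:0\le j\le D\}$. Since $d\ge2$, no nonzero element of $Y$ has a Fourier transform that vanishes identically on the unit sphere.

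As $\dim Y>D$, there is $y_k\in Y$ with unit $L^2$ norm such that the data $f(x)=k^2y_k(kx)$, $g=0$ give $F(T\phi_i)=0$ for all $i$. Let $u$ be the corresponding solution. We claim that $k^{d/2}\|u\|\ge1$ for large $k$, whatever the choice of $y_k$. Otherwise, along a subsequence, $y_k\to y\in Y\setminus\{0\}$ and $u(\cdot/k)$ converges weakly in $H^1_{\rm loc}$ to some $U\in H^1(\R^d)$ with $-\Delta U-U=y$. Then $\widehat y/(|\xi|^2-1)\in L^2$, which forces $\widehat y=0$ on the unit sphere, a contradiction.

Hence $k^{-2}\|f\|_{L^2}=k^{-d/2}\le\|u\|$. Regularity for the Neumann problem, with $\partial_\nu u=\ri ku$, gives $\|u\|_{H^2}\lesssim\|\Delta u\|_{L^2}+k\|u\|_{H^1}$. Therefore $\|u\|_{H_k^2(\Omega)}\lesssim\|u\|+k^{-2}\|f\|_{L^2}\le2\|u\|$.
\end{proof}

\section{Iterative solution of the Galerkin equations}\label{sec:iter}

Given a basis $(\phi_i)$ of $V_N$, let $\mB_{ij}:=b(\phi_j,\phi_i)$ and $\mathbf f_i:=F(T\phi_i)$, so that the Galerkin equations are $\mB\mathbf u=\mathbf f$. Let $\mD$ be a Hermitian positive-definite matrix such that, for some $\Theta\ge1$,
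\begin{equation}\label{eq:D}
\|v_N\|^2\le\|\mathbf v\|_{\mD}^2:=\mathbf v^*\mD\mathbf v\le\Theta\|v_N\|^2,
\end{equation}
where $\mathbf v$ is the coefficient vector of $v_N$. The Gram matrix of $\|\cdot\|$ has $\Theta=1$.

\begin{theorem}[Richardson iteration and restarted GMRES]\label{thm:iter}
In setting (M) there are $\tau,c>0$, independent of $k$, $\ell$, $V_N$ and $\mD$, such that
\begin{equation}\label{eq:contr}
\|\mathsf I-\tau\mD^{-1}\mB\|_{\mD}\le\re^{-c\ell/\Theta}.
\end{equation}
Consequently, $m$ steps of the iteration $\mathbf u^{m+1}=\mathbf u^m+\tau\mD^{-1}(\mathbf f-\mB\mathbf u^m)$ multiply the $\mD$-norm of the error by at most $\re^{-cm\ell/\Theta}$. The same bound holds for the residual of GMRES applied to $\mD^{-1}\mB\mathbf u=\mD^{-1}\mathbf f$ in the $\mD$ inner product, with any restart length.
\end{theorem}

\begin{proof}
By \eqref{eq:cc}, \eqref{eq:D} and $\|\cdot\|_X\lesssim\|\cdot\|$, there are $c_1,C_1>0$ with
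\[
\|\mD^{-1}\mB\mathbf v\|_{\mD}=\sup_{\mathbf w\ne0}\frac{|b(v_N,w_N)|}{\|\mathbf w\|_{\mD}}\le C_1R(v_N),\qquad\Re b(v_N,v_N)\ge c_1\big(\ell\|v_N\|^2+R(v_N)^2\big).
\]
For $\tau:=c_1/C_1^2$ it follows that
\[
\|\mathbf v-\tau\mD^{-1}\mB\mathbf v\|_{\mD}^2\le\|\mathbf v\|_{\mD}^2-2\tau c_1\ell\|v_N\|^2\le\big(1-2\tau c_1\ell/\Theta\big)\|\mathbf v\|_{\mD}^2.
\]
This proves \eqref{eq:contr}. A GMRES cycle of $j$ steps does at least as well as the residual polynomial $(1-\tau z)^j$.
\end{proof}

In setting (H), $\mB$ is Hermitian positive definite and $\mD^{-1}\mB$ has spectral condition number $O(\Theta\varepsilon^{-2})$. The preconditioned conjugate gradient method therefore needs $O(\Theta^{1/2}\varepsilon^{-1})$ steps per digit in the energy norm.

\begin{remark}[Inexact local problems]\label{rem:inexact}
Suppose that $T$ is replaced on $V_N$ by a linear map $\widetilde T$ with $\|(T-\widetilde T)v_N\|\le c_2\varepsilon^2\|v_N\|$. The method is still consistent, and $b(u,v_N)$ changes by $O(c_2\varepsilon^2)\|u\|\|v_N\|$. The right-hand side in the proof of Theorem \ref{thm:cea} gains the term $O(c_2\varepsilon^2)\|e\|(\|e\|+\|w\|)$. The two bounds in the proof of Theorem \ref{thm:iter} change by $O(c_2\ell)\|v_N\|$ and $O(c_2\ell)\|v_N\|^2$. These terms can be absorbed if $c_2$ is a small constant, so Theorems \ref{thm:cea}, \ref{thm:nopoll} and \ref{thm:iter} remain true.
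\end{remark}

\begin{theorem}[Lower bound on the number of iterations]\label{thm:lowit}
Let $n\equiv1$ and $u=\re^{\ri kx_1}$. Take any formulation of range $\ell$, any finite-element space with $h\le\ell$, and any matrix $\mP$ whose entries vanish for nodes more than $\ell$ apart. There is $c>0$, depending only on $\Omega$, such that if $1\le m\le c/\ell$, then every $v_N$ with coefficient vector in $\operatorname{span}\{(\mP\mB)^j\mP\mathbf f:0\le j<m\}$ satisfies $\|u-v_N\|\ge\frac12\|u\|$.
\end{theorem}

\begin{proof}
Since $f=0$, the vector $\mathbf f$ is supported on nodes within $2\ell$ of $\Gamma$. Multiplication by $\mP$ or $\mB$ increases this distance by at most $\ell$ or $3\ell$ respectively. Hence $v_N$ vanishes outside a boundary strip of width $4m\ell$. This strip has volume $O(m\ell)$, and $k^{-2}|\nabla u|^2+|u|^2$ is constant.
\end{proof}

\section{The total error of the computed solution}\label{sec:comb}

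To pass from quasi-optimality to a relative error, we exclude solutions that oscillate faster than the wavelength. The following is a weaker version of the assumption used for this purpose in \cite[\S3.2]{DMS}.

\begin{assumption}\label{ass:osc}
For some $0<s\le1$ and $C_{\rm osc}$, both independent of $k$, the solution satisfies $\|u\|_{H_k^{1+s}(\Omega)}\le C_{\rm osc}\|u\|$.
\end{assumption}

\begin{theorem}[Summary for the shortest admissible range]\label{thm:summary}
Let $\Omega$ be a bounded Lipschitz domain, let $n$ be smooth and nontrapping, and let Assumption \ref{ass:osc} hold. For large $k$, discretise $b_M$, with $\ell=C_0k^{-1}\log k$, in a finite-element space. Let $u_N^m$ be the $m$th Richardson iterate from Theorem \ref{thm:iter}, starting from zero. Given $0<\theta<1$, there are $\delta=\delta(\theta)$ and $m_0=m_0(\theta,\Theta)$, independent of $h$ and $k$, such that
\[
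hk\le\delta\quad\text{and}\quad m\ge m_0\frac{k}{\log k}\qquad\text{imply}\qquad\|u-u_N^m\|\le\theta\|u\|.
\]
Suppose further that $\Omega$ is a polytope and that the mesh is fitted and quasi-uniform, with $\delta/2\le hk\le\delta$. Then there are $O(k^d)$ unknowns and $O(\log^dk)$ nonzero entries per row, and $\mD$ can be taken to be a multiple of the identity with $\Theta$ independent of $k$.
\end{theorem}

\begin{proof}
For small $hk$, Theorem \ref{thm:nopoll}, quasi-interpolation and Assumption \ref{ass:osc} give $\|u-u_N\|\le C(hk)^s\|u\|$. Choose $\delta$ so that this is at most $\frac12\theta\|u\|$. Then $\|u_N\|\le2\|u\|$, and Theorem \ref{thm:iter} gives
\[
\|u_N-u_N^m\|\le2\Theta^{1/2}\re^{-cm\ell/\Theta}\|u\|.
\]
This proves the first claim. In the second situation, each row has $O((1+\ell/h)^d)$ nonzero entries. The bounds for the mass matrix and the inverse inequality give
\[
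h^d|\mathbf v|^2\lesssim\|v_N\|^2\lesssim\big(1+(hk)^{-2}\big)h^d|\mathbf v|^2,
\]
with constants depending on the quasi-uniformity. This is \eqref{eq:D} for a suitable multiple of the identity.
\end{proof}

In the second situation no preconditioner is used. For $n\equiv1$, Theorem \ref{thm:lowit} then applies as well, so no Krylov method improves on the order $k/\log k$ achieved by Richardson iteration.

\section{Conclusions}\label{sec:conc}

\subsection{Summary of the answers}

Let $n\equiv1$, let $\Omega$ be any bounded Lipschitz domain, let $k$ be large, and let $Ck^{-1}\log k\le\ell\le\ell_1$. Up to constant factors, the best values attainable by coercive formulations of range $\ell$ are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
 & all formulations & Hermitian formulations\\\hline
$\Ccont/\Ccoer$ & $\ell^{-1}$ & $\ell^{-2}$\\
quasi-optimality, worst subspace & $\ell^{-1/2}$ & $\ell^{-1}$\\
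quasi-optimality under \eqref{eq:resolve} & $1$ & $1$\\\hline
\end{tabular}
\end{center}
The form $b_M$ attains the whole of the first column, and $b_H$ attains the whole of the second. The Morawetz term thus gains exactly a square root. With preconditioners of range $\ell$, no formulation avoids of the order of $\ell^{-1}$ iterations.

\subsection{Comparison with other coercive formulations}

The coercivity theorems of \cite{MoSp}, of its extension to variable $n$ \cite{GaMo}, of the space--time version \cite{BiMo}, and of the variational principles in \cite{MMMPP} all assume star-shaped geometry. For the $O(k)$ formulation of \cite{MoSp}, the combined result in \cite[\S5]{DMS} needs $C^1$ elements, $hk^{7/4}$ small, and $O(k\log k)$ steps of unrestarted GMRES. Theorem \ref{thm:summary} needs a Lipschitz domain, continuous piecewise-linear elements, $hk$ small, and $O(k/\log k)$ Richardson steps. The price is that the form couples points $O(\log k)$ wavelengths apart, whereas that of \cite{MoSp} is given by an explicit differential expression. Theorem \ref{thm:lowpoll} shows that, among formulations on $H^1$, some growth of the range is necessary if pollution is to be removed.

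The stability bound $\rho\lesssim k$ for $n\equiv1$ is classical for star-shaped domains and is proved for smooth domains in \cite{BSW}. The sharp estimate on general Lipschitz domains is listed as open in \cite[\S2.3]{DMS}. We have therefore not assumed it; here it is a consequence of the multiplier inequality \eqref{eq:mult}.

\subsection{Relation to other work on pollution, and origin of the techniques}

For the standard formulation, Galkowski and Spence \cite{GaSp} prove sharp error bounds when $(hk)^{2p}\rho$ is small and the problem is sufficiently regular. With no mesh condition, invertibility of the piecewise-linear Galerkin matrix is proved for almost every mesh in \cite{GMS}. Theorem \ref{thm:cea} gives an error bound in every subspace.

The closest predecessors of Theorem \ref{thm:nopoll} are the multiscale Petrov--Galerkin methods of Peterseim \cite{Pe} and Gallistl and Peterseim \cite{GaPe}. These remove pollution by solving local problems on patches of logarithmically many elements, and the idea that such patches suffice is theirs. Their forms are indefinite, their test functions are built for a given mesh, and their stability theory requires that mesh to resolve the wavelength. Passing to normal equations makes their matrices positive definite, but does not give one coercive form for all subspaces. The ultra-weak least-squares method of Monsuur and Stevenson \cite{MoSt} removes pollution by enriching the test space, and leads to a saddle-point system. Theorem \ref{thm:lowpoll} is in the tradition of Babu\v ska and Sauter \cite{BaSa}, who showed that stabilised nine-point schemes cannot avoid pollution in two dimensions.

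Writing a formulation as $a(u,Tv)$ is the viewpoint of T-coercivity \cite{Ci}. Multipliers built from escape functions go back to Morawetz, Ralston and Strauss \cite{MRS}. Kernels supported in cones, and functions resembling $\varphi$ in Lemma \ref{lem:kernel}, are used to construct extension operators on Lipschitz domains \cite{Ste,Ry}. Lemma \ref{lem:cacc} adapts the iterated Caccioppoli arguments of \cite{BaLi,MaPe}. Gluing local solutions by a partition of unity is the basis of generalised finite elements; see \cite{BaLi} and, for the Helmholtz equation, \cite{MAS}. The square root in Theorem \ref{thm:cea} arises in the same way as the extra half order in the analysis of streamline diffusion \cite{JNP}.

\subsection{Limitations}

We have not analysed the cost of solving the local problems to the accuracy required in Remark \ref{rem:inexact}, and we report no computations. The constants in Proposition \ref{prop:mult} are not explicit and may be large. That proposition uses the impedance condition on the whole of $\Gamma$, so it does not cover sound-soft obstacles. We have not determined the smallest range at which pollution can be removed. Finally, Theorem \ref{thm:lowit} says nothing about preconditioners with global coupling, such as sweeping or two-level methods.

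\end{document}
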